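\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\NB{{\mathcal N}}
\numberwithin{equation}{section}

\begin{document}

\title{Phase Retrieval from the Sum of Two Spectrograms on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study phase retrieval when only the sum of the intensities of a multiple-window short-time Fourier transform is recorded, as in partially coherent ptychography. With one window, lattice samples of the intensity are known never to determine all signals in $L^2(\RR)$. We show that two windows can. For every $d$ and every sufficiently large integer $n$, we construct two Schwartz windows such that the sum of their spectrograms, sampled on a rectangular lattice of density $n$, determines every signal in $L^2(\RR^d)$ up to a global phase. The second window may have an arbitrarily small weight. For $d=1$, such windows exist for every lattice of integer density at least $6\cdot10^5$, and the same redundancy suffices for all signals in $\CC^N$. At redundancy $14$ or more, we also give two short windows for which a signal in $\CC^N$ is determined by the summed intensities if and only if its support graph is connected.
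\end{abstract}

\section{Introduction}

The aim of phase retrieval is to find a signal when a detector registers the intensity of a wave but not its phase. In ptychography and in audio processing, that intensity is a spectrogram, i.e., the squared magnitude of the short-time Fourier transform (STFT)
\begin{equation}
V_gf(t,\omega)=\int_{\RR^d}f(u)\overline{g(u-t)}e^{-2\pi i\omega\cdot u}\,du
\end{equation}
of a signal $f\in L^2(\RR^d)$ with a window $g$ (\cite{grochenig}). It is normally sampled on a lattice. For a signal ${\bf x}\in\CC^N$, an $N$-periodic window $g$ and a divisor $L$ of $N$, the corresponding samples are
\begin{equation}\label{finite.def}
V_g{\bf x}(Lm,k)=\sum_{u=0}^{N-1}x(u)\overline{g(u-Lm)}e^{-2\pi iku/N},\quad 0\le m<N/L,\ 0\le k<N,
\end{equation}
and the redundancy $N/L$ plays the role of the lattice density. In this paper, we consider two windows $g_1,g_2$ and a weight $\varepsilon>0$, and we assume that only the sum
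\begin{equation}\label{sum.def}
Y_f=|V_{g_1}f|^2+\varepsilon|V_{g_2}f|^2
\end{equation}
is recorded. Thus there is one real number per sampling point, exactly as for a single window. Sums of spectrograms describe ptychography with a partially coherent probe \cite{thibault} and multitaper spectral analysis \cite{thomson}.

A single window is not enough. Alaifari and Wellershoff \cite{aw} showed for the Gaussian window, and Grohs and Liehr \cite{gl} for every window, that spectrogram samples on a lattice never determine all signals in $L^2(\RR)$ up to a global phase, however dense the lattice is. A second obstruction was found by Li, Cheng, Han, Sun and Shi \cite{li}: for any number of windows, a signal in $\CC^N$ can be recovered only if a certain graph on its support is connected. Both necessary conditions are recalled in Section \ref{necessary.section}.

To recover all of $L^2$, one may give up the lattice \cite{dglt} or use more windows. Grohs, Liehr and Rathmair \cite{glr} proved that four spectrograms, recorded separately on a lattice of density at least $4$, determine every signal in $L^2(\RR)$. Sun and Zhou \cite{sunzhou} lowered the density to $2$ for the same four windows. Two separately recorded, compactly supported windows are treated in \cite{chen}, necessarily for a restricted class of signals. In $\CC^N$, a family of $O(N\log N)$ separately recorded multiple-window measurements that determines all signals is constructed in \cite{salanevich}. In Section \ref{main.section}, we prove our main result, Theorem \ref{main.thm}: on a rectangular lattice of any sufficiently large integer density, there are two Schwartz windows for which the single sum \eqref{sum.def} determines every signal in $L^2(\RR^d)$. Hence the least number of windows that allows phase retrieval on some lattice in $\RR^2$ is exactly two, whether their intensities are recorded separately or summed. Since $\varepsilon$ is arbitrary, the obstruction of \cite{gl} can be removed by an arbitrarily weak incoherent mode. In contrast with \cite{glr,sunzhou}, our windows depend on the lattice and the density that we need is large.

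For short windows, the question left by \cite{li} is when connectivity of the support graph is also sufficient. The sufficient condition given there uses a smaller graph and at least $L$ separately recorded windows. In Section \ref{short.section}, we give two short windows, for any $L$ with $N/L\ge14$, such that connectivity is necessary and sufficient for recovery from the sum \eqref{sum.def}; see Theorem \ref{short.thm}.

Notation: $\ZZ_n=\ZZ/n\ZZ$ and $\zeta=e^{2\pi i/n}$; vectors $y\in\CC^n$ are indexed by $\ZZ_n$; $y^*$ is the conjugate transpose of $y$, and $\hat y_l=n^{-1/2}\sum_jy_j\zeta^{-lj}$; ${\bf e}_l$ is the $l$-th unit vector; $|S|$ is the cardinality of a set $S$, and $S-S$ is its difference set.

\section{Necessary Conditions on Phase Retrieval}\label{necessary.section}

Given $N$-periodic windows $g_1,\ldots,g_R$ and ${\bf x}\in\CC^N$, the support graph ${\mathcal G}({\bf x})$ has vertex set $\{u\in\ZZ_N: x(u)\ne0\}$. Distinct vertices $u,u'$ are joined if
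\begin{equation}\label{graph.def}
g_r(u-Lm)\,g_r(u'-Lm)\ne0\quad\text{for some } r \text{ and } m.
\end{equation}
We regard the empty graph as connected.

\begin{proposition}[{\cite[Theorem II.1]{li}}]\label{graph.prop}
If ${\bf x}$ is determined, up to a global phase, by the numbers $|V_{g_r}{\bf x}(Lm,k)|$ for all $r,m,k$, then ${\mathcal G}({\bf x})$ is connected.
\end{proposition}

A fortiori, connectivity is necessary for recovery from \eqref{sum.def}. The second condition is that one window does not suffice. It is due to Grohs and Liehr \cite{gl,gl2}, and we include a form of their argument that covers both of our settings.

\begin{proposition}\label{one.prop}
For no $g\in L^2(\RR^d)$ do the values of $|V_gf|$ on $\ZZ^d\times\RR^d$ determine all $f\in L^2(\RR^d)$ up to a global phase. If $L\ge2$, the same holds for the magnitudes of \eqref{finite.def} and signals in $\CC^N$.
\end{proposition}

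\begin{proof}
We may assume $g\ne0$. Put $f_\pm(u)=(2\pm ie^{2\pi iu_1})g(-u)$. For $m\in\ZZ^d$, the substitution $u\mapsto m-u$ followed by complex conjugation turns $f_+(u)\overline{g(u-m)}$ into $f_-(u)\overline{g(u-m)}$. These two functions therefore have the same Fourier magnitudes. On the set where $g(-u)\ne0$, the quotient $f_-/f_+$ is an injective function of $e^{2\pi iu_1}$, so it is not constant. In $\CC^N$, the same argument with $e^{2\pi iu/L}$ applies if the support of $g$ meets two residue classes modulo $L$. If it does not, some components of the signal are never measured.
\end{proof}

\section{Two Windows That Are Sufficient for All Signals}\label{main.section}

Fix $d\ge1$, and set $p=2d$, $\kappa=3\cdot2^p$ and
\begin{equation}
s_t=(\kappa+1)3^t\ \ (1\le t\le2p),\qquad S=\{0,1,\ldots,\kappa\}\cup\{s_1,\ldots,s_{2p}\},\qquad K=3^p\,|S-S|.
\end{equation}
These depend on $d$ only. For a positive integer $n$, let $M=\lfloor n/2^p\rfloor$ and $D=\lfloor(M-5)/3\rfloor$. We call $n$ \emph{admissible} if
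\begin{equation}\label{admissible.def}
D\ge\max\{2K|S|,\,s_{2p}\}\qquad\text{and}\qquad(\kappa+1)(D+1)>n.
\end{equation}
Since $D+1>n/\kappa-5/3$, every sufficiently large $n$ is admissible. For $d=1$ we have $\kappa=12$, $|S|=17$, $|S-S|=141$, $s_4=1053$ and $2K|S|=43146$, so every $n\ge6\cdot10^5$ is admissible. Let $A={\rm diag}(1/n,1,\ldots,1)\in\RR^{d\times d}$. The lattice
\[
\Lambda_n=\ZZ^d\times A\ZZ^d
\]
has density $n$.

\begin{theorem}\label{main.thm}
Let $n$ be admissible. Then there are Schwartz functions $g_1,g_2$ on $\RR^d$, given in \eqref{window.def}, with the following property. If $\varepsilon>0$ and $f,h\in L^2(\RR^d)$ satisfy $Y_f=Y_h$ on $\Lambda_n$, then $h=\theta f$ for some constant $\theta$ with $|\theta|=1$.
\end{theorem}

Every lattice of density $n$ in $\RR^2$ is the image of $\Lambda_n$ under a matrix in $SL_2(\RR)$. If $\alpha\beta=1/n$, then $\alpha\ZZ^d\times\beta\ZZ^d$ contains the image of $\Lambda_n$ under $(t,\omega)\mapsto(\alpha t,\omega/\alpha)$. Spectrograms are covariant under symplectic maps, and the associated unitary operators preserve the Schwartz class \cite[Chapter 9]{grochenig}. This gives the following.

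\begin{corollary}\label{lattice.cor}
Theorem \ref{main.thm} holds, with windows depending on the lattice, for every lattice in $\RR^2$ of integer density at least $6\cdot10^5$. It also holds for every lattice $\alpha\ZZ^d\times\beta\ZZ^d$ such that $(\alpha\beta)^{-1}$ is an admissible integer.
\end{corollary}

The proof of Theorem \ref{main.thm} also yields a finite version, in which the required redundancy does not depend on $N$.

\begin{corollary}\label{finite.cor}
If $N/L$ is an integer and $N/L\ge6\cdot10^5$, then there are $g_1,g_2\in\CC^N$ such that, for every $\varepsilon>0$, the numbers $Y_{\bf x}(Lm,k)$ determine every ${\bf x}\in\CC^N$ up to a global phase.
\end{corollary}

The idea is as follows. A Zak transform turns the signal into a $\CC^n$-valued entire function. Each window measures the finite ambiguity function of this vector on a band in $\ZZ_n^2$. The two bands cross, and near the crossings the contributions of the windows are mixed by summation and aliasing. We show that two signals can exploit this mixing only if both are sparse in frequency, and that for sparse signals the unmixed data already separate the windows.

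To define the windows, we use a vector-valued Zak transform, cf. \cite{zz},
\begin{equation}
(Zf)_j(u,\xi)=\sum_{l\in\ZZ^d,\ l_1\equiv j\ ({\rm mod}\ n)}f(u+l)e^{-2\pi il\cdot A\xi},\qquad j\in\ZZ_n.
\end{equation}
We write $\tau=(u_1,\xi_1,\ldots,u_d,\xi_d)\in\RR^p$. By Parseval's identity in $\xi$, the map $Z$ is unitary from $L^2(\RR^d)$ onto $L^2([0,1)^p;\CC^n)$. For $m,k\in\ZZ^d$ we have
\begin{equation}\label{quasi.eq}
(Zf)_j(u+m,\xi)=e^{2\pi im\cdot A\xi}(Zf)_{j+m_1}(u,\xi),\qquad (Zf)_j(u,\xi+k)=\zeta^{-jk_1}(Zf)_j(u,\xi).
\end{equation}
Hence $Z$ is unitary onto $L^2(Q;\CC^n)$ for every fundamental domain $Q$ of $\ZZ^p$. The $j$-th component of the Zak transform of $e^{2\pi iAk\cdot u}g(u-m)$ is $e^{2\pi i(Ak\cdot u-Am\cdot\xi)}\zeta^{k_1j}(Zg)_{j-m_1}$. Therefore
\begin{equation}\label{zakstft.eq}
V_gf(m,Ak)=\int_Qe^{w_\mu\cdot\tau}\sum_{j\in\ZZ_n}\zeta^{-\mu_1j}(Zf)_j(\tau)\overline{(Zg)_{j+\mu_2}(\tau)}\,d\tau,
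\end{equation}
where $\mu=(k_1,-m_1,\ldots,k_d,-m_d)\in\ZZ^p$ and $w_\mu=-2\pi i(\mu_1/n,\mu_2/n,\mu_3,\ldots,\mu_p)$.

We take a strongly skewed domain $Q$. The vectors
\begin{gather*}
{\bf v}^1=M{\bf e}_1+(M+1){\bf e}_2,\qquad{\bf v}^2=(2M+1){\bf e}_1+(2M+3){\bf e}_2,\\
{\bf v}^l=2^{l-1}M({\bf e}_1+{\bf e}_2)+{\bf e}_l,\qquad 3\le l\le p,
\end{gather*}
have determinant $-1$, so they form a basis of $\ZZ^p$. Set
\[
Q=\Big\{\sum_lt_l{\bf v}^l:\ 0\le t_l<1\Big\},\qquad\NB=\Big\{\sum_lt_l{\bf v}^l:\ t_l\in\{-1,0,1\}\Big\}.
\]
For nonzero $\nu\in\NB$, the integer $\sum_lt_l2^{l-1}$ is nonzero and has modulus less than $2^p$. The first two coordinates $\nu_1,\nu_2$ differ from $M$ times this integer by at most $4$. Their distances from $n\ZZ$ are thus at least $M-4$, and so
\begin{equation}\label{far.eq}
{\rm dist}(\nu_1,n\ZZ)>3D\quad\text{and}\quad{\rm dist}(\nu_2,n\ZZ)>3D\qquad\text{for all }\nu\in\NB\setminus\{0\}.
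\end{equation}

To each $s\in S$ we attach a weight $\beta_s$ and a vector $c_s\in\RR^p$. For $s\le\kappa$, let $\beta_s=2^{-s}$ and $c_s=0$. For the other elements, let $\beta_{s_t}=1$, and let $c_{s_1},\ldots,c_{s_{2p}}$ be the vectors ${\bf e}_1,\ldots,{\bf e}_p,q_1{\bf e}_1,\ldots,q_p{\bf e}_p$, where $q_l$ is the $l$-th prime. Choose $\varphi\in C^\infty(\RR^p)$ that is positive in the interior of $Q$ and zero elsewhere. The windows are defined by
\begin{equation}\label{window.def}
(Zg_1)_j(\tau)=\begin{cases}2^{-j}\varphi(\tau),&0\le j\le D,\\0,&D<j<n,\end{cases}
\qquad
(Zg_2)_j(\tau)=\frac{\varphi(\tau)}{\sqrt n}\sum_{s\in S}\beta_se^{c_s\cdot\tau}\zeta^{sj},\qquad\tau\in Q.
\end{equation}
By \eqref{quasi.eq}, $Zg_r$ is smooth on $\RR^p$. We have $g_r(u+l)=\int_{[0,1)^d}(Zg_r)_{l_1}(u,\xi)e^{2\pi il\cdot A\xi}d\xi$, and the integrand is periodic in $\xi$. Integration by parts shows that $g_1$ and $g_2$ are Schwartz functions.

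The proof of Theorem \ref{main.thm} rests on three lemmas and on the following consequence of the Vandermonde determinant:
\begin{itemize}
\item[(V)] A linear combination of at most $k$ of the sequences $j\mapsto\zeta^{bj}$, $b\in\ZZ_n$, that vanishes at $k$ consecutive integers has all its coefficients zero.
\end{itemize}
The first lemma describes the aliasing. Let ${\mathcal B}$ be the space of functions $w\mapsto\int e^{w\cdot\tau}d\eta(\tau)$ on $i\RR^p$, where $\eta$ is a finite complex measure concentrated on $Q-Q$.

\begin{lemma}\label{alias.lem}
Let $E_{a,b}\in{\mathcal B}$, $(a,b)\in\ZZ_n^2$, satisfy
\[
\sum_{a,b}E_{a,b}(w_\mu)\zeta^{-\mu_1a-\mu_2b}=0\quad\text{for all }\mu\in\ZZ^p.
\]
If $(a,b)$ is such that $E_{a+\nu_1,b+\nu_2}\equiv0$ for all $\nu\in\NB\setminus\{0\}$, then $E_{a,b}\equiv0$.
\end{lemma}

The other two lemmas concern vectors $y,y'\in\CC^n$. We put $X=yy^*-y'y'^*$ and expand its cyclic diagonals as
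\begin{equation}\label{rho.def}
X_{j+a,j}=\sum_{b\in\ZZ_n}\rho_{a,b}\,\zeta^{bj},\qquad a,j\in\ZZ_n.
\end{equation}
The next lemma is the one that separates the windows.

\begin{lemma}\label{sparse.lem}
Let $D\ge3K$, and let $B\subset\ZZ_n$ with $|B|\le K$. Assume that $\rho_{a,b}=0$ whenever $|a|\le D$ and $b\notin B$. Then either $\rho_{a,b}=0$ for all $|a|\le D$ and all $b$, or $\hat y$ and $\hat y'$ both vanish outside one set of at most $2K$ indices.
\end{lemma}

The last lemma says that a cross-shaped part of the ambiguity function determines a vector. A statement of this kind, for a cross with two wide arms, is due to Bartusel \cite[Corollary 3.1]{bartusel}. We need one arm to have bounded width.

\begin{lemma}\label{cross.lem}
Let $(\kappa+1)(D+1)>n$. If $\rho_{a,b}=0$ whenever $|a|\le D$ or $1\le b\le\kappa$, then $X=0$.
\end{lemma}

We first derive the theorem from the lemmas, whose proofs close this section.

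\begin{proof}[Proof of Theorem \ref{main.thm}]
Define $\CC^n$-valued entire functions on $\CC^p$ by
\[
F(w)=\int_Qe^{w\cdot\tau}\varphi(\tau)Zf(\tau)\,d\tau,\qquad H(w)=\int_Qe^{w\cdot\tau}\varphi(\tau)Zh(\tau)\,d\tau.
\]
Hats will denote discrete Fourier transforms in the index $j$. Since $\varphi>0$ almost everywhere on $Q$, it suffices to prove that $H=\theta F$ with $|\theta|=1$. We will use repeatedly that a nonzero entire function is nonzero almost everywhere on $i\RR^p$.

By \eqref{zakstft.eq} and \eqref{window.def},
\begin{align}
V_{g_1}f(m,Ak)&=\sum_{s=0}^D2^{-s}\zeta^{-\mu_1(s-\mu_2)}F_{s-\mu_2}(w_\mu),\label{v1.eq}\\
V_{g_2}f(m,Ak)&=\sum_{s\in S}\beta_s\zeta^{-\mu_2s}\hat F_{\mu_1+s}(w_\mu+c_s).\label{v2.eq}
\end{align}
Let $\Delta_r(\mu)=|V_{g_r}f(m,Ak)|^2-|V_{g_r}h(m,Ak)|^2$. The hypothesis is that $\Delta_1+\varepsilon\Delta_2=0$.

For $w\in i\RR^p$, put $X(w)=F(w)F(w)^*-H(w)H(w)^*$ and define $\rho_{a,b}(w)$ by \eqref{rho.def}. From \eqref{v1.eq} we get
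\begin{equation}\label{delta1.eq}
\Delta_1(\mu)=\sum_{|a|\le D}\ \sum_{b\in\ZZ_n}\alpha_{a,b}\,\rho_{a,b}(w_\mu)\,\zeta^{-\mu_1a-\mu_2b},
\qquad\alpha_{a,b}=\sum_{s:\ 0\le s,\,s+a\le D}2^{-2s-a}\zeta^{bs}.
\end{equation}
Here $\alpha_{a,b}\ne0$, because its first term is larger in modulus than all the others together. For $b\in S-S$ and $l\in\ZZ_n$, put
\begin{equation}\label{R.def}
R_b(l,w)=\sum_{\substack{s,s'\in S\\ s-s'=b}}\beta_s\beta_{s'}\Big(\hat F_{l+s}(w+c_s)\overline{\hat F_{l+s'}(w+c_{s'})}-\hat H_{l+s}(w+c_s)\overline{\hat H_{l+s'}(w+c_{s'})}\Big)
\end{equation}
and $r_{a,b}(w)=n^{-1}\sum_lR_b(l,w)\zeta^{al}$. From \eqref{v2.eq} we get
\begin{equation}\label{delta2.eq}
\Delta_2(\mu)=\sum_{b\in S-S}R_b(\mu_1,w_\mu)\zeta^{-\mu_2b}=\sum_{a\in\ZZ_n}\ \sum_{b\in S-S}r_{a,b}(w_\mu)\,\zeta^{-\mu_1a-\mu_2b}.
\end{equation}
The functions $\rho_{a,b}$ and $r_{a,b}$ are linear combinations of transforms of cross-correlations of measures on $Q$, so they belong to ${\mathcal B}$. Note also that $S-S\subset[-D,D]$ and $n>3D$.

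\emph{Step 1: the unmixed coefficients.} We apply Lemma \ref{alias.lem} to the expansion of $\Delta_1+\varepsilon\Delta_2$ given by \eqref{delta1.eq} and \eqref{delta2.eq}. Its coefficients vanish outside the two bands
\[
\Omega_1=\{-D,\ldots,D\}\times\ZZ_n,\qquad\Omega_2=\ZZ_n\times(S-S).
\]
Let $B=\{b+\nu_2: b\in S-S,\ \nu\in\NB\}\subset\ZZ_n$, so that $|B|\le K$.

Suppose that $|a|\le D$ and $b\notin B$, and let $\nu\in\NB\setminus\{0\}$. The point $(a+\nu_1,b+\nu_2)$ is outside $\Omega_1$ by \eqref{far.eq}. It is outside $\Omega_2$ because $\NB=-\NB$ and $b\notin B$. The point $(a,b)$ itself is outside $\Omega_2$ as well. Hence
\begin{equation}\label{step1a.eq}
\rho_{a,b}\equiv0\quad\text{for }|a|\le D,\ b\notin B.
\end{equation}
Suppose next that $D<a\le2D$ and $b\in S-S$. Then $(a,b)\notin\Omega_1$, and \eqref{far.eq} shows that $(a+\nu_1,b+\nu_2)\notin\Omega_1\cup\Omega_2$ for all $\nu\in\NB\setminus\{0\}$. Hence
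\begin{equation}\label{step1b.eq}
r_{a,b}\equiv0\quad\text{for }D<a\le2D,\ b\in S-S.
\end{equation}

\emph{Step 2: separation of the windows.} We claim that $\Delta_1=\Delta_2=0$. It is enough to show that one of them vanishes. If $\rho_{a,b}\equiv0$ for all $(a,b)\in\Omega_1$, then $\Delta_1=0$.

Otherwise some $\rho_{a,b}$ with $(a,b)\in\Omega_1$ is nonzero on a nonempty open subset of $i\RR^p$. Let
\[
J=\{l\in\ZZ_n:\ \hat F_l\not\equiv0\ \text{or}\ \hat H_l\not\equiv0\},
\]
and choose $w$ in that open set such that $(\hat F_l(w),\hat H_l(w))\ne(0,0)$ for all $l\in J$. By \eqref{step1a.eq}, Lemma \ref{sparse.lem} applies to $F(w)$ and $H(w)$, and it gives $|J|\le2K$. Now $R_b(l,\cdot)\equiv0$ unless $l\in J-S$, and $|J-S|\le2K|S|\le D$. Thus, for every $b$ and every $w$, the sequence $a\mapsto r_{a,b}(w)$ is a combination of at most $D$ exponentials. It has $D$ consecutive zeros by \eqref{step1b.eq}, so it vanishes by (V). Therefore $\Delta_2=0$, and the claim follows.

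We can now apply Lemma \ref{alias.lem} to \eqref{delta1.eq} and to \eqref{delta2.eq} separately. By \eqref{far.eq}, neither band meets its own translate by $(\nu_1,\nu_2)$ for $\nu\in\NB\setminus\{0\}$. We obtain
\begin{equation}\label{step2.eq}
\rho_{a,b}\equiv0\ \text{ for }|a|\le D,\ b\in\ZZ_n,\qquad R_b\equiv0\ \text{ for }b\in S-S.
\end{equation}

\emph{Step 3: recovery up to a meromorphic factor.} Fix $w\in i\RR^p$ and $1\le b\le\kappa$, and let $\hat X=\hat F(w)\hat F(w)^*-\hat H(w)\hat H(w)^*$. If $s,s'\in S$ and $s-s'=b$, then $s,s'\le\kappa$. So \eqref{step2.eq} gives
\[
\sum_{s=0}^{\kappa-b}4^{-s}\hat X_{l+s+b,\,l+s}=0\quad\text{for all }l.
\]
Taking $l$ with $|\hat X_{l+b,l}|$ maximal, we see that $\hat X_{l+b,l}=0$ for all $l$. Therefore
\[
\rho_{a,b}(w)=\frac1n\sum_l\hat X_{l+b,l}\,\zeta^{(l+b)a}=0\quad\text{for all }a.
\]
Together with \eqref{step2.eq} and Lemma \ref{cross.lem}, this shows that $X(w)=0$ for all $w\in i\RR^p$.

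If $F\equiv0$, then $H\equiv0$ and we are done. Otherwise fix $j$ with $F_j\not\equiv0$ and set $U=H_j/F_j$. The identities $F_jH_{j'}=H_jF_{j'}$ hold on $i\RR^p$, hence on $\CC^p$, so $H=UF$. Since $|U|=1$ almost everywhere on $i\RR^p$, we have $U(w)\overline{U(-\bar w)}=1$ as meromorphic functions. In particular, for $c\in\RR^p$,
\begin{equation}\label{reflect.eq}
\overline{U(w+c)}=1/U(w-c)\quad\text{for almost all }w\in i\RR^p.
\end{equation}

\emph{Step 4: the factor is constant.} We compose two reflections to produce a period, an idea used in \cite{jaming,bh}. Fix $l_0$ with $\hat F_{l_0}\not\equiv0$, and let $S'=\{s_1,\ldots,s_{2p}\}$. Given $s\in S'$, put $l=l_0-s$.

Suppose first that $\hat F_{l+s'}\not\equiv0$ for some $s'\in S'\setminus\{s\}$. The difference $s-s'$ is a nonzero even multiple of $\kappa+1$, and no difference involving an element of $\{0,\ldots,\kappa\}$ is of this form. Moreover, a nonzero difference of two powers of $3$ determines both powers. So the sum \eqref{R.def} for $b=s-s'$ has only one term, and by \eqref{step2.eq} and \eqref{reflect.eq},
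\begin{equation}\label{period.eq}
\hat F_{l+s}(w+c_s)\overline{\hat F_{l+s'}(w+c_{s'})}\Big(1-\frac{U(w+c_s)}{U(w-c_{s'})}\Big)=0
\end{equation}
almost everywhere on $i\RR^p$.

If there is no such $s'$, consider $R_0(l,w)$. Its terms indexed by $\{0,\ldots,\kappa\}$ vanish because $X(w)=0$. Its terms indexed by $S'\setminus\{s\}$ vanish by assumption and because $\hat H=U\hat F$. Hence \eqref{period.eq} holds with $s'=s$. In both cases we have found $s'\in S'$ such that $c_s+c_{s'}$ is a period of $U$.

These periods, one for each $s\in S'$, span $\RR^p$. Suppose that $v\in\RR^p\setminus\{0\}$ is orthogonal to all of them. Form a multigraph whose vertices are the nonzero numbers among $|v\cdot c_s|$, $s\in S'$. For each $l$ with $v_l\ne0$, join $|v_l|$ to $q_l|v_l|$ by an edge. If $v\cdot c_s\ne0$, then $v\cdot c_{s'}=-v\cdot c_s$, and in particular $s'\ne s$. So every vertex has degree at least two, and the multigraph contains a cycle. Along the cycle we get $\prod q_l^{\pm1}=1$ for a nonempty set of distinct primes, which is impossible.

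Let $c$ be one of the periods and let $w\in\CC^p$. The entire function
\[
\lambda\mapsto H_j(w+\lambda c)F_j(w)-H_j(w)F_j(w+\lambda c)
\]
has exponential type, is bounded on the imaginary axis and vanishes at the integers. By Carlson's theorem \cite[Section 9.2]{boas}, any such function is zero. Thus $U$ is invariant under translations by $\CC c$. As the periods span $\RR^p$, the function $U$ is a constant of modulus one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{finite.cor}]
Take $d=1$ and $n=N/L$. For $(u,\xi)\in L^{-1}\ZZ\times\ZZ$, put $(Z{\bf x})_j(u,\xi)=x(L(u+j))\zeta^{-j\xi}$. Then \eqref{quasi.eq} holds, and $Z$ is unitary from $\CC^N$ onto $\ell^2(Q';\CC^n)$, where $Q'=Q\cap(L^{-1}\ZZ\times\ZZ)$ has $L$ points. Formula \eqref{zakstft.eq} holds for $V_g{\bf x}(Lm,k)$, with the integral replaced by a sum over $Q'$. Define the windows by \eqref{window.def} with $\varphi=1$, and define $F$ and $H$ by sums over $Q'$. The preceding proof uses only \eqref{v1.eq}, \eqref{v2.eq} and the fact that $F$ and $H$ are Laplace transforms of finite measures concentrated on $Q$. It therefore applies unchanged.
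\end{proof}

\begin{remark}{\rm
The matrices ${\bf x}{\bf x}^*-\tilde{\bf x}\tilde{\bf x}^*$ of norm one form a compact set. In the setting of Corollary \ref{finite.cor}, the linear map that takes them to $Y_{\bf x}-Y_{\tilde{\bf x}}$ has no zero on this set. Hence
$\|{\bf x}{\bf x}^*-\tilde{\bf x}\tilde{\bf x}^*\|\le C\|Y_{\bf x}-Y_{\tilde{\bf x}}\|$ for some $C=C(N,L,\varepsilon)$. For fixed $\varepsilon$, such a bound persists for all pairs of windows near $(g_1,g_2)$. We have no useful estimate of $C$.}
\end{remark}

It remains to prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{alias.lem}]
Let $\Gamma=n\ZZ^2\times\ZZ^{p-2}$. Represent each $(a,b)\in\ZZ_n^2$ by a point $z=(a,b,0,\ldots,0)\in\ZZ^p$, and let $\eta_z$ be the measure that defines $E_{a,b}$. The functions $e^{w_\mu\cdot\tau}$ are the characters of $\RR^p/\Gamma$, and $e^{w_\mu\cdot z}=\zeta^{-\mu_1a-\mu_2b}$. The hypothesis therefore says that all Fourier coefficients of the $\Gamma$-periodic measure
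\[
\sum_{z'}\sum_{\gamma\in\Gamma}\eta_{z'}(\cdot-z'-\gamma)
\]
vanish, so this measure is zero. Restrict it to $z+(Q-Q)$. A term can contribute only if the integer vector $\nu=z'+\gamma-z$ lies in $(Q-Q)-(Q-Q)=\{\sum_lt_l{\bf v}^l:|t_l|<2\}$, that is, only if $\nu\in\NB$. If $\nu\ne0$, then $z'$ represents $(a+\nu_1,b+\nu_2)$, and $\eta_{z'}=0$ by assumption. The only term left is $\eta_z(\cdot-z)$, which must vanish.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sparse.lem}]
Put $v_j=(y_j,y_j')\in\CC^2$. Let $[\cdot,\cdot]$ be the Hermitian form on $\CC^2$ with matrix ${\rm diag}(1,-1)$, so that $X_{j,j'}=[v_j,v_{j'}]$. The $2K+1$ vectors $(v_t,v_{t+1},\ldots,v_{t+K-1})\in\CC^{2K}$, $0\le t\le2K$, are linearly dependent. Hence there are $\gamma_0,\ldots,\gamma_{2K}$, not all zero, such that
\[
u_j:=\sum_{t=0}^{2K}\gamma_tv_{j+t}
\]
vanishes for $0\le j<K$. For $-D\le a\le D-2K$, the sequence
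\[
j\mapsto[u_{j+a},v_j]=\sum_{t=0}^{2K}\gamma_tX_{j+a+t,\,j}
\]
is a combination of the sequences $\zeta^{bj}$, $b\in B$, and it has $K$ consecutive zeros. By (V) it vanishes. In other words, for every $k$,
\begin{equation}\label{orth.eq}
[u_k,v_j]=0\quad\text{for all }j\in I_k:=[k-D+2K,\ k+D].
\end{equation}

Suppose that $u_k=0$ for all $k$. Taking Fourier transforms, we find that $\hat y_l=\hat y_l'=0$ unless $\zeta^l$ is a root of the nonzero polynomial $\sum_t\gamma_tz^t$. This is the second alternative.

Suppose instead that $u_k\ne0$ for some $k$. Since $I_k\supset[k,k+2K]$, we get $[u_k,u_k]=0$ from \eqref{orth.eq}. The form is nondegenerate, so the vectors orthogonal to $u_k$ form a line, and this line is $\CC u_k$. By \eqref{orth.eq} it contains $v_j$ for all $j\in I_k$. Thus $X_{j,j'}=0$ for all $j,j'\in I_k$. For $|a|\le D$, the sequence $j\mapsto X_{j+a,j}$ then has at least $D-2K+1\ge K$ consecutive zeros. By (V), we obtain the first alternative.
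\end{proof}

\begin{proof}[Proof of Lemma \ref{cross.lem}]
The main diagonal of $X$ vanishes. So $y$ and $y'$ have the same support, and on it $y_j'=\theta_jy_j$ with $|\theta_j|=1$. An entry $X_{j,j'}$ is nonzero exactly when $j$ and $j'$ are in the support and $\theta_j\ne\theta_{j'}$.

Suppose that $X\ne0$, and let $a$ be the least positive integer for which $T=\{j:X_{j+a,j}\ne0\}$ is nonempty. Then $D<a<n$. If $j\in T$, none of $j+1,\ldots,j+a-1$ is in the support. Indeed, the phase at such a point would differ from $\theta_j$ or from $\theta_{j+a}$, contrary to the minimality of $a$. Hence the arcs $\{j,\ldots,j+a-1\}$, $j\in T$, are pairwise disjoint in $\ZZ_n$, and $|T|\le n/(D+1)<\kappa+1$. The sequence $b\mapsto n\rho_{a,b}=\sum_{j\in T}X_{j+a,j}\zeta^{-bj}$ vanishes for $1\le b\le\kappa$, which contradicts (V).
\end{proof}

\section{A Necessary and Sufficient Condition for Short Windows}\label{short.section}

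Windows supported on intervals of length at most $N/2$ cannot recover all signals in $\CC^N$ \cite[Corollary II.2]{li}. The most one can ask of them is the converse of Proposition \ref{graph.prop}. We now obtain this converse from the sum \eqref{sum.def}, at a moderate redundancy.

Let $\ell$ be a positive multiple of $L$, let $q=2\ell$, and let $\chi$ be the indicator function of $[0,\ell)$. Define
\begin{equation}\label{short.def}
g_1(u)=\tfrac12\chi(u+q)+\chi(u-q)+\tfrac14\chi(u-2q),\qquad g_2(u)=2^u\chi(u).
\end{equation}
Both functions are supported in one interval of length $7\ell$. In $\CC^N$, we use their $N$-periodic extensions.

\begin{theorem}\label{short.thm}
Let $L$ divide both $N$ and $\ell$, let $N\ge14\ell$ and $\varepsilon>0$, and let $g_1,g_2$ be as in \eqref{short.def}. Then ${\bf x}\in\CC^N$ is determined, up to a global phase, by the numbers $Y_{\bf x}(Lm,k)$ if and only if ${\mathcal G}({\bf x})$ is connected.
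\end{theorem}

For example, if $\ell=2L$ and $N/L\ge28$, then every signal without $L$ cyclically consecutive zeros is recovered.

\begin{proof}
Necessity follows from Proposition \ref{graph.prop}. For sufficiency, suppose that $\tilde{\bf x}$ has the same measurements as ${\bf x}$. For $t\in L\ZZ$, put $P_t(z)=\sum_{u=0}^{\ell-1}x(t+u)z^u$, with indices taken modulo $N$. Define $\tilde P_t$ from $\tilde{\bf x}$ in the same way. The number $Y_{\bf x}(t,k)$ is the value at $z=e^{-2\pi ik/N}$ of
\[
\big|\tfrac12z^{-q}P_{t-q}(z)+z^qP_{t+q}(z)+\tfrac14z^{2q}P_{t+2q}(z)\big|^2+\varepsilon|P_t(2z)|^2.
\]
On $|z|=1$, this is a trigonometric polynomial of degree less than $7\ell$, so it is determined by its $N$ samples. Its parts with degrees in the disjoint intervals $aq+(-\ell,\ell)$, $0\le a\le3$, are then determined as well. With $\delta_t=|P_t|^2-|\tilde P_t|^2$, it follows that for all $t\in L\ZZ$ and $|z|=1$,
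\begin{gather}
P_{t+aq}\overline{P_t}=\tilde P_{t+aq}\overline{\tilde P_t},\qquad a=1,2,3,\label{products.eq}\\
\tfrac14\delta_{t-q}+\delta_{t+q}+\tfrac1{16}\delta_{t+2q}+\varepsilon\big(|P_t(2z)|^2-|\tilde P_t(2z)|^2\big)=0.\label{center.eq}
\end{gather}

Call $t$ \emph{empty} if $P_t=\tilde P_t=0$. Suppose that $t,t',t''$ are nonempty and that their mutual distances lie in $\{q,2q,3q\}$. Two of these positions carry nonzero polynomials for the same signal, and hence for both signals by \eqref{products.eq}. Applying \eqref{products.eq} again, the third position also carries nonzero polynomials for both signals. The identity
\[
|P_t|^2=\frac{(P_t\overline{P_{t'}})(P_{t''}\overline{P_t})}{P_{t''}\overline{P_{t'}}}
\]
and its analogue for $\tilde{\bf x}$ then give $\delta_t=0$.

Let $\eta=\sup_t\|\delta_t\|_\infty$, where the norm is taken on the unit circle, and take any $t$ with $\delta_t\ne0$. If $t-q$ is empty, then \eqref{center.eq} at $t-q$ gives $\|\delta_t\|_\infty\le5\eta/16$. If $t-q$ is not empty, then $t+q$ and $t+2q$ are both empty by the preceding paragraph. In that case \eqref{center.eq} at $t+q$ gives $\delta_t=-\delta_{t+3q}/4$. Therefore $\eta\le5\eta/16$, and so $\eta=0$.

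By \eqref{center.eq}, we now have $|P_t|=|\tilde P_t|$ on both circles $|z|=1$ and $|z|=2$. If $P_t=0$, then $\tilde P_t=0$. Otherwise, reflection in the two circles shows that the rational function $U=\tilde P_t/P_t$ satisfies $U(4z)=U(z)$, so it is a unimodular constant $\theta_t$. By \eqref{products.eq}, $\theta_t=\theta_{t+aq}$ whenever $1\le a\le3$ and both constants are defined.

The blocks $[t,t+\ell)$ cover $\ZZ_N$, so ${\bf x}$ and $\tilde{\bf x}$ have the same support. By \eqref{graph.def} and \eqref{short.def}, the endpoints of an edge of ${\mathcal G}({\bf x})$ lie in one block, or in two blocks whose positions differ by $q$, $2q$ or $3q$. Hence $\tilde x(u)/x(u)$ takes the same unimodular value at both endpoints. Since the graph is connected, this quotient is constant.
\end{proof}

On the real line, the argument needs no arithmetic condition on the lattice.

\begin{corollary}\label{line.cor}
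Let $\alpha,\beta,\varepsilon>0$ with $\alpha\beta\le1/28$, and define $g_1,g_2$ on $\RR$ by \eqref{short.def} with $\ell=2\alpha$. Suppose that $f\in L^2(\RR)$ has a nonzero restriction to each interval $[\alpha m,\alpha(m+1))$, $m\in\ZZ$. Then $f$ is determined in $L^2(\RR)$, up to a global phase, by the values of $Y_f$ on $\alpha\ZZ\times\beta\ZZ$.
\end{corollary}

\begin{proof}
For $t\in\alpha\ZZ$, put $P_t(w)=\int_0^\ell f(t+u)e^{wu}du$. The function $Y_f(t,\cdot)$ is the Fourier transform of a continuous function supported in $[-7\ell,7\ell]$. Since $14\ell\le1/\beta$, it is determined by its samples. For a second signal with the same data, we thus obtain \eqref{products.eq} and \eqref{center.eq} on $i\RR$, with $P_t(w+\log2)$ in place of $P_t(2z)$. The functions $\delta_t$ are uniformly bounded, so they vanish as before. The quotient $\tilde P_t/P_t$ is then unimodular on $i\RR$ and on $\log2+i\RR$, so it has period $2\log2$. By Carlson's theorem it is a constant $\theta_t$, as in Step 4 above. Consecutive blocks overlap in an interval on which $f$ is nonzero, and hence all $\theta_t$ are equal.
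\end{proof}

\section{Conclusions}

Lattice samples of one spectrogram never determine all signals in $L^2(\RR)$. Samples of the sum of two suitably designed spectrograms do, on every lattice of sufficiently large integer density, and the same holds in $L^2(\RR^d)$ for the lattices of Theorem \ref{main.thm} and Corollary \ref{lattice.cor}. For the short windows \eqref{short.def}, the sum determines exactly the signals in $\CC^N$ whose support graph is connected. We have not tried to minimize the density in Theorem \ref{main.thm}. We do not know whether that theorem holds on all sufficiently dense lattices, or whether Corollary \ref{finite.cor} holds for almost every pair of windows.

\end{document}
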